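# When Fixed-Mix Strategies Are Exactly Optimal for Robust Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rujeerapaiboon, Kuhn and Wiesemann (2016) found a closed formula for the worst-case value-at-risk of the quadratically approximated growth rate of a fixed-mix strategy, when returns are serially uncorrelated with known mean $\mu$ and covariance matrix $\Sigma$. They conjectured that restricting to fixed-mix strategies costs little. We prove that, for this criterion and under their two standing assumptions, it costs nothing once the horizon reaches $\epsilon(\mathbf 1-\mu)^\top\Sigma^{-1}(\mathbf 1-\mu)+4$ periods, where $\epsilon$ is the violation probability. The maximum of their formula is then the optimal value over all causal strategies, and even over strategies that know all future returns. The horizon bound is sharp up to its additive constant. It follows from a finer condition, which is necessary and sufficient for foresight to be worthless when the optimal portfolio is interior. Below an explicit threshold, a causal adjustment of the last portfolio strictly improves the guarantee, subject to a nondegeneracy condition. The optimality result extends to ambiguous moments and to nonnegatively equicorrelated returns.

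*Key words:* growth-optimal portfolio, distributionally robust optimization, value-at-risk, fixed-mix strategy, value of information

## 1. Introduction

An investor who rebalances repeatedly may let each portfolio depend on everything observed so far. If returns are independent and identically distributed with a known law, and only long-run growth matters, this freedom has no value. The Kelly strategy holds constant proportions, and no causal strategy grows faster (Kelly 1956, Breiman 1961). The argument requires an infinite horizon and a known distribution, which real investors do not have.

Rujeerapaiboon et al. (2016) removed both requirements. They assume that only the first two moments of the returns are known and that the returns are serially uncorrelated. They rank strategies by the worst-case value-at-risk (VaR) of a quadratic approximation of the growth rate over $T$ periods. Their main theorem evaluates this criterion in closed form, and its maximizer is called the *robust growth-optimal portfolio*. The theorem covers only fixed-mix strategies. In their Section 3 the authors conjecture that this class contains near-optimal policies for finite horizons.

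There is reason to doubt the conjecture. A quantile criterion rewards reacting to accumulated gains and losses. Moreover, uncorrelated returns can be highly predictable. Under the extremal distributions of Rujeerapaiboon et al. (2016), the last portfolio return is a function of the earlier ones, up to two scenarios of small probability. Nevertheless, we show that for their criterion the fixed-mix restriction is lossless beyond an explicit horizon.

Under their standing assumptions, our contributions are the following.

- We give an explicit condition under which the robust growth-optimal portfolio is exactly optimal among all strategies, including those with perfect foresight. The condition holds for every polyhedral set of long-only portfolios as soon as $T\ge\epsilon(\mathbf 1-\mu)^\top\Sigma^{-1}(\mathbf 1-\mu)+4$. The dynamic problem then reduces to the same second-order cone program as the fixed-mix problem.
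- We prove two converses. If the optimal portfolio is interior, our condition is necessary for foresight to be worthless. If an explicit index $K$ is below 1, and the optimal portfolio can be moved both ways in a direction that changes its mean return, then a causal strategy does strictly better. We also bound the possible gain at every horizon.
- We extend the optimality result to ambiguous moments and to nonnegatively equicorrelated returns.

The closest subsequent work is by Choi et al. (2016), who generalize the closed formula to circulant autocorrelations, again for fixed-mix strategies. Rujeerapaiboon et al. (2018) derive sharp Chebyshev bounds for products of nonnegative random variables, which correspond to the exact wealth of a fixed portfolio. Long (2026) maximizes finite-horizon wealth quantiles for a fixed wager under a known distribution, and Kardaras and Robertson (2012) study robust asymptotic growth in continuous time. Static decisions are known to be optimal in adjustable robust optimization with constraint-wise uncertainty (Ben-Tal et al. 2004, Marandi and den Hertog 2018). Here, however, the moment conditions couple all periods. We know of no earlier result on the optimality of fixed-mix strategies in the present model.

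Two of our tools are borrowed. Conditioning on a tail event is the classical route to multivariate Chebyshev inequalities (Marshall and Olkin 1960, Bertsimas and Popescu 2005). Extremal distributions built from permutations of a path appear in Rujeerapaiboon et al. (2016, 2018). The new ingredient is a worst-case path along which the robust growth-optimal portfolio is a best choice in hindsight in every period.

Section 2 sets up the model, and Section 3 establishes the main result. Section 4 treats short horizons, Section 5 gives extensions, and Section 6 concludes. Longer proofs are in the appendices.

**Notation.** We write $\mathbf 1$ for a vector of ones, $\mathbb I$ for an identity matrix, $\otimes$ for the Kronecker product and $\preceq$ for the semidefinite order. The matrix $J=\mathbf 1\mathbf 1^\top/T\in\mathbb R^{T\times T}$ projects onto the constant vectors. Random returns carry tildes. A *path* is a vector $x=(x_1,\dots,x_T)\in\mathbb R^{nT}$. Its sample mean is $\bar x=\frac1T\sum_tx_t$, and its sample covariance matrix is $S=\frac1T\sum_t(x_t-\bar x)(x_t-\bar x)^\top$.

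## 2. Robust Growth-Optimal Portfolios

Fix $T\ge2$ periods, a tolerance $\epsilon\in(0,1)$ and a nonempty convex polyhedron $\mathcal W$ contained in the probability simplex of $\mathbb R^n$. The ambiguity set $\mathcal P$ consists of all distributions on $\mathbb R^{nT}$ under which the returns $(\tilde r_1,\dots,\tilde r_T)$ have mean $\mathbf 1\otimes\mu$ and covariance matrix $\mathbb I\otimes\Sigma$.

**Definition 1 (Strategies).** A *strategy* $\pi=(w_t)_{t=1}^T$ consists of Borel maps $w_t:\mathbb R^{nT}\to\mathcal W$ of the whole return path. It is *causal* if each $w_t$ depends only on $r_1,\dots,r_{t-1}$. It is *fixed-mix* if all $w_t$ equal the same constant $w$.

The approximate growth rate of a strategy and its worst-case VaR are
$$
\tilde\gamma'_T(\pi)=\frac1T\sum_{t=1}^T\Big(w_t^\top\tilde r_t-\tfrac12(w_t^\top\tilde r_t)^2\Big),\qquad
\mathrm{WVaR}_\epsilon(\pi)=\sup\big\{\gamma:\mathbb P(\tilde\gamma'_T(\pi)\ge\gamma)\ge1-\epsilon\ \ \forall\,\mathbb P\in\mathcal P\big\}.
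$$
Let $V^{\rm fix}\le V^{\rm causal}\le V^{\rm all}$ be the suprema of $\mathrm{WVaR}_\epsilon$ over the fixed-mix strategies, the causal strategies and all strategies, respectively. The last value is that of an investor with perfect foresight.

Put $m=\mathbf 1-\mu$ and $\sigma(w)=\|\Sigma^{1/2}w\|$. Throughout, we make the two assumptions of Rujeerapaiboon et al. (2016).

**(A1)** $\Sigma\succ0$.

**(A2)** $m^\top w>\sqrt{\frac{\epsilon}{(1-\epsilon)T}}\,\sigma(w)$ for all $w\in\mathcal W$.

Define
$$
a=\sqrt{\frac{1-\epsilon}{\epsilon T}},\qquad b=\sqrt{\frac{T-1}{\epsilon T}},\qquad
\alpha(w)=m^\top w+a\,\sigma(w),\qquad \ell(w)=\alpha(w)^2+b^2\sigma(w)^2. \tag{1}
$$

**Theorem 1 (Rujeerapaiboon et al. 2016, Theorem 2).** *Under (A1) and (A2), every fixed-mix strategy $w\in\mathcal W$ satisfies $\mathrm{WVaR}_\epsilon(w)=\frac12(1-\ell(w))$.*

The function $\ell(\cdot)$ is strictly convex on $\mathcal W$. Its minimizer $w^*$ is the robust growth-optimal portfolio. From now on, $\sigma$, $\alpha$ and $\ell$ without an argument denote the values at $w^*$. Thus $V^{\rm fix}=\frac12(1-\ell)$.

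It is convenient to replace the returns by $\tilde x_t=\mathbf 1-\tilde r_t$, which have mean $m$, and to regard $\mathcal P$ as a set of distributions of $\tilde x$. Portfolio weights sum to one, so $\tilde\gamma'_T(\pi)=\frac12(1-L_\pi(\tilde x))$ with the loss $L_\pi(x)=\frac1T\sum_t(w_t^\top x_t)^2$. Hence
$$
\mathrm{WVaR}_\epsilon(\pi)=\tfrac12\big(1-\Lambda(\pi)\big),\qquad
\Lambda(\pi)=\inf\big\{\lambda:\mathbb P(L_\pi>\lambda)\le\epsilon\ \ \forall\,\mathbb P\in\mathcal P\big\}. \tag{2}
$$

## 3. Optimality among All Strategies

Our results involve the quantities
$$
H=\|\Sigma^{-1/2}m\|,\qquad K=\frac{Tb^2\sigma^2}{\ell},\qquad k=\lfloor K\rfloor,\qquad D=\sigma^2H^2-(m^\top w^*)^2. \tag{3}
$$
Note that $K>0$, and that $D\ge0$ by the Cauchy–Schwarz inequality. For short rebalancing periods $\ell$ is close to 1. In that case $K$ is roughly the variance accumulated over the horizon, divided by $\epsilon$. Likewise, $D$ is roughly the relative excess of the variance of $w^*$ over that of the unconstrained minimum-variance portfolio.

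**Theorem 2 (Exact Optimality).** *Assume (A1) and (A2). If*
$$
(K-k)\,D\le k\,\ell, \tag{4}
$$
*then the fixed-mix strategy $w^*$ is optimal among all strategies, and*
$$
V^{\rm all}=V^{\rm causal}=V^{\rm fix}
=\max_{w\in\mathcal W}\ \frac12\left(1-\Big(1-w^\top\mu+\sqrt{\tfrac{1-\epsilon}{\epsilon T}}\,\|\Sigma^{1/2}w\|\Big)^2-\tfrac{T-1}{\epsilon T}\,w^\top\Sigma w\right).
$$
*Condition (4) holds, whatever $\mathcal W$ is, if*
$$
T\ \ge\ \epsilon\,(\mathbf 1-\mu)^\top\Sigma^{-1}(\mathbf 1-\mu)+4. \tag{5}
$$

For example, take $\epsilon=5\%$ and monthly data with $H=1/0.03$, which corresponds to a minimum portfolio volatility of about 3% per month. Then (5) holds for all horizons of at least 60 months.

The proof has two steps. The first reduces the problem to finding a single deterministic path. Let
$$
\psi(z)=\min_{w\in\mathcal W}(w^\top z)^2
$$
be the smallest one-period loss attainable in hindsight. This function is continuous on $\mathbb R^n$.

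**Proposition 1 (Path Bound).** *If a path $x$ satisfies $\|\Sigma^{-1/2}(\bar x-m)\|\le a$ and $S\preceq b^2\Sigma$, then every strategy $\pi$ satisfies $\Lambda(\pi)\ge\frac1T\sum_t\psi(x_t)$.*

The second step constructs such a path on which hindsight is useless. We allow arbitrary $a$ and $b$ here, as this will be needed in Section 5.

**Proposition 2 (A Path without Regret).** *Let $a,b>0$ be arbitrary, let $\Sigma\succ0$, and assume $m^\top w>0$ on $\mathcal W$. Define $\alpha(\cdot)$ and $\ell(\cdot)$ as in (1), let $w^*$ minimize $\ell(\cdot)$ over $\mathcal W$, and use the notation (3).*

*(i) If $K<T-1$ and (4) holds, then some path satisfies*
$$
\bar x=m+a\Sigma w^*/\sigma,\qquad S\preceq b^2\Sigma,\qquad \frac1T\sum_t\psi(x_t)\ge\ell .
$$
*(ii) If $(T-1)b^2\ge(H+a)^2$, then (4) holds.*

The path has two kinds of periods. In $k$ of them, $w^*$ has zero loss, which no portfolio can improve on. In the others, $x_t$ is a multiple of the gradient of $\ell(\cdot)$ at $w^*$, so that $w^*$ is optimal by its own first-order condition. Condition (4) says that this arrangement fits within the covariance budget. Propositions 1 and 2 are proved in Appendices A and B.

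*Proof of Theorem 2.* Assumption (A2) gives
$$
\alpha(w)>\frac{\sigma(w)}{\sqrt{\epsilon(1-\epsilon)T}}>\frac{\sigma(w)}{\sqrt{\epsilon T}}\qquad\forall w\in\mathcal W. \tag{6}
$$
Thus $b^2\sigma^2<(T-1)\alpha^2$, which is equivalent to $K<T-1$. Under (4), Propositions 1 and 2(i) yield $\Lambda(\pi)\ge\ell$ for every strategy. By (2) and Theorem 1, $V^{\rm all}\le\frac12(1-\ell)=V^{\rm fix}$.

If (5) holds, then
$$
\sqrt{\epsilon T}\,(H+a)\le\sqrt{T(T-4)}+1\le T-1 .
$$
After squaring, this is the hypothesis of Proposition 2(ii). ∎

**Remark 1 (Conditional VaR).** For any strategy, the worst-case conditional VaR of the approximate growth rate is at most its worst-case VaR. The two coincide for fixed-mix strategies (Zymler et al. 2013; Rujeerapaiboon et al. 2016, Remark 5). Theorem 2 therefore also holds for the worst-case conditional VaR.

**Remark 2 (Scope).** Like Theorem 1, Theorem 2 concerns the quadratic criterion and an ambiguity set without support constraints. Our proof uses both features. In the $k$ zero-loss periods $w^*$ earns 100%, the return at which the quadratic peaks. We make no claim for the exact logarithm, for which two-moment guarantees become trivial at long horizons (Rujeerapaiboon et al. 2018).

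## 4. Short Investment Horizons

A horizon restriction cannot be avoided. We call $w^*$ *nondegenerate* if there is a vector $e$ with $w^*\pm e\in\mathcal W$ and $e^\top\mu\ne0$. When $\mathcal W$ is the simplex, this means that $w^*$ holds two assets with different mean returns. We call $w^*$ *interior* if it lies in the interior of $\mathcal W$ relative to the hyperplane $\{w:\mathbf 1^\top w=1\}$.

**Theorem 3 (Converses).** *Assume (A1) and (A2).*

*(i) If $w^*$ is nondegenerate and $K<1$, then $V^{\rm causal}>V^{\rm fix}$. A strictly better causal strategy holds $w^*$ in all periods but the last.*

*(ii) If $w^*$ is interior, then $V^{\rm all}=V^{\rm fix}$ if and only if (4) holds.*

The proof is in Appendix C. The idea behind (i) is that, in the worst case, the returns of $w^*$ have a known sum. The last return can then be inferred from the earlier ones, and the investor tilts the last portfolio accordingly.

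**Corollary 1 (Exact Threshold).** *Assume (A1) and (A2). If $w^*$ is nondegenerate and $D\le\ell$, then a fixed-mix strategy is optimal among all causal strategies if and only if $K\ge1$.*

*Proof.* If $K\ge1$, then $(K-k)D\le\ell\le k\ell$, and Theorem 2 applies. Otherwise Theorem 3(i) applies. ∎

The hypothesis $D\le\ell$ holds whenever $H^2\le2(m^\top w^*/\sigma)^2$. Roughly speaking, the variance of $w^*$ may be up to twice the minimum variance.

**Remark 3 (Sharpness of the Horizon Bound).** Since $\ell>(m^\top w^*)^2$, we have $K<1$ whenever $T\le1+\epsilon(m^\top w^*/\sigma)^2$. Let $\mathcal W$ be the simplex with $n\ge2$, and let $\epsilon\le\frac12$ and $\Sigma=s^2\mathbb I$ with $0<s<1$. Let $\mu\to0$ through nonconstant vectors. Then (A2) eventually holds, $w^*\to\mathbf 1/n$, and both $H$ and $m^\top w^*/\sigma$ tend to $\sqrt n/s$. By Theorem 3(i), fixed-mix strategies are eventually suboptimal for any given $T$ with $2\le T<1+\epsilon n/s^2$. Hence the factor $\epsilon$ in (5) cannot be reduced, and the constant 4 cannot be replaced by a number below 1.

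The gain from adaptivity can be bounded even when (4) fails.

**Proposition 3 (All Horizons).** *Assume (A1) and (A2). Let $w_0$ minimize $\alpha(\cdot)$ over $\mathcal W$, and put $\sigma_{\min}^2=1/(\mathbf 1^\top\Sigma^{-1}\mathbf 1)$. Then*
$$
V^{\rm all}-V^{\rm fix}\le\frac{T-1}{2\epsilon T}\big(\sigma(w_0)^2-\sigma_{\min}^2\big).
$$

*Proof.* Let $z=m+a\Sigma w_0/\sigma(w_0)$ be the gradient of $\alpha(\cdot)$ at $w_0$. Optimality gives $w^\top z\ge w_0^\top z=\alpha(w_0)$ on $\mathcal W$. Consider the path $x_t=z+s_t\mathbf 1$ with
$$
s_1=\frac{(T-1)\sigma_{\min}}{\sqrt{\epsilon T}},\qquad s_2=\dots=s_T=-\frac{\sigma_{\min}}{\sqrt{\epsilon T}} .
$$
It has $\bar x=z$ and $S=b^2\sigma_{\min}^2\mathbf 1\mathbf 1^\top\preceq b^2\Sigma$. By (6) and $\sigma(w_0)\ge\sigma_{\min}$, we have $\alpha(w_0)+s_t>0$. Thus $\psi(x_t)\ge(\alpha(w_0)+s_t)^2$, and Proposition 1 gives $\Lambda(\pi)\ge\alpha(w_0)^2+b^2\sigma_{\min}^2$ for all $\pi$. The claim follows from $\ell\le\alpha(w_0)^2+b^2\sigma(w_0)^2$. ∎

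## 5. Extensions

The known generalizations of Theorem 1 to ambiguous moments and to autocorrelation change only the constants $a$ and $b$. In this section the three optimal values refer to the modified ambiguity sets.

### 5.1. Moment Ambiguity

Let $\delta_1\ge0$ and $\delta_2\ge1\ge\delta_3>0$. Suppose that $(\mu,\Sigma)$ is only known to lie in
$$
\mathcal U=\big\{(\mu,\Sigma):(\mu-\hat\mu)^\top\hat\Sigma^{-1}(\mu-\hat\mu)\le\delta_1,\ \ \delta_3\hat\Sigma\preceq\Sigma\preceq\delta_2\hat\Sigma\big\},
$$
and that (A1) and (A2) hold throughout $\mathcal U$. By Theorem 5 of Rujeerapaiboon et al. (2016), the formula of Theorem 1 remains valid with $(\mu,\Sigma,a,b)$ replaced by
$$
\big(\hat\mu,\ \hat\Sigma,\ \sqrt{\delta_1}+\sqrt{\delta_2}\,a,\ \sqrt{\delta_2}\,b\big).
$$
Compute $w^*$, $\sigma$, $\ell$ and the quantities (3) from these data.

**Theorem 4 (Moment Ambiguity).** *In this setting, (4) implies $V^{\rm all}=V^{\rm fix}$. Condition (4) holds if $T\ge4+\epsilon(H+\sqrt{\delta_1})^2/\delta_2$.*

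*Proof.* Consider the moments $\mu=\hat\mu-\sqrt{\delta_1}\,\hat\Sigma w^*/\sigma$ and $\Sigma=\delta_2\hat\Sigma$, which lie in $\mathcal U$. With the original $a$ and $b$, they give the same values of $\alpha(w^*)$ and $b^2\sigma(w^*)^2$ as the modified data. Hence $K<T-1$ by (6).

Apply Proposition 2(i) to the modified data. The resulting path satisfies $\|\Sigma^{-1/2}(\bar x-\mathbf 1+\mu)\|=a$ and $S\preceq b^2\Sigma$. Proposition 1 for the moments $(\mu,\Sigma)$ then gives $\Lambda(\pi)\ge\ell$ for all $\pi$.

The last claim follows as in the proof of Theorem 2, with $(H+\sqrt{\delta_1})/\sqrt{\delta_2}$ in place of $H$. ∎

### 5.2. Autocorrelation

Fix $\rho\in[0,1)$ and put $\kappa=1+(T-1)\rho$. Let $\mathcal R$ be a family of positive definite circulant correlation matrices whose off-diagonal entries average to $\rho$. Assume that $\mathcal R$ contains the equicorrelation matrix $\Gamma_\rho=\kappa J+(1-\rho)(\mathbb I-J)$, possibly as its only member. The returns have mean $\mathbf 1\otimes\mu$ and covariance matrix $\Gamma\otimes\Sigma$ for some $\Gamma\in\mathcal R$.

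Assume (A1), and assume (A2) with its right-hand side multiplied by $\sqrt\kappa$. By Theorem 4.1 of Choi et al. (2016), the formula of Theorem 1 then holds for each $\Gamma\in\mathcal R$ with
$$
a^2=\frac{(1-\epsilon)\kappa}{\epsilon T},\qquad b^2=\frac{(T-1)(1-\rho)}{\epsilon T}.
$$
Compute $w^*$, $\ell$ and the quantities (3) from these constants.

**Theorem 5 (Autocorrelation).** *In this setting, (4) implies $V^{\rm all}=V^{\rm fix}$. Condition (4) holds if $(T-1)b^2\ge(H+a)^2$.*

*Proof.* Since $\kappa\ge1\ge1-\rho$, inequality (6) persists and gives $K<T-1$. The proof of Proposition 1 applies with $\Gamma_\rho\otimes\Sigma$ in place of $\mathbb I\otimes\Sigma$, because the two bounds in (8) below become $\frac\kappa\epsilon J\otimes\Sigma$ and $\frac{1-\rho}\epsilon(\mathbb I-J)\otimes\Sigma$. Proposition 2 completes the proof. ∎

## 6. Conclusions

For the quadratic growth criterion under (A1) and (A2), the closed formula of Rujeerapaiboon et al. (2016) solves the full dynamic problem at every horizon satisfying (5). Neither feedback nor foresight can then improve the worst-case guarantee. If the optimal portfolio is nondegenerate and $D\le\ell$, feedback helps exactly when $K<1$.

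Two questions remain open. We have not determined the optimal causal value when it exceeds $V^{\rm fix}$. Nor have we decided whether feedback helps when $K\ge1$ but (4) fails, which can happen only if $K<1+D/\ell$ and $D>\ell$.

## Appendix A: Proof of Proposition 1

For a distribution $\mathbb Q$ of $\tilde x$ with finite second moments, let $C$ be its covariance matrix and let $d=\mathbb E_{\mathbb Q}\tilde x-\mathbf 1\otimes m$. Denote by $\mathcal Q$ the set of all such distributions with
$$
R:=\frac1\epsilon\,\mathbb I\otimes\Sigma-C-\frac{dd^\top}{1-\epsilon}\succeq0. \tag{7}
$$
For $\theta\in(0,1)$, let $\mathbb Q_\theta$ be the image of $\mathbb Q$ under the map $x\mapsto\mathbf 1\otimes m+\theta(x-\mathbf 1\otimes m)$.

**Lemma 1.** *(i) If $\mathbb P\in\mathcal P$ and $\mathbb P(A)\ge\epsilon$, then $\mathbb P(\cdot\mid A)\in\mathcal Q$.*

*(ii) If $\mathbb Q\in\mathcal Q$ and $\theta\in(0,1)$, then there are $\epsilon'>\epsilon$ and $\mathbb P\in\mathcal P$ with $\mathbb P\ge\epsilon'\mathbb Q_\theta$.*

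*Proof.* (i) Put $p=\mathbb P(A)$. The case $p=1$ is immediate. For $p<1$, let $C'$ be the covariance matrix conditional on the complement of $A$. The law of total covariance reads
$$
\mathbb I\otimes\Sigma=pC+(1-p)C'+\frac p{1-p}\,dd^\top .
$$
As $C'\succeq0$ and $p\ge\epsilon$, this implies (7).

(ii) Define $\epsilon'\in(\epsilon,1)$ by $\theta^2\epsilon'/(1-\epsilon')=\epsilon/(1-\epsilon)$. Then $\theta^2\epsilon'\le\epsilon$, and (7) gives
$$
M:=\theta^2\epsilon'\Big(C+\frac{dd^\top}{1-\epsilon'}\Big)\preceq\epsilon C+\frac{\epsilon\,dd^\top}{1-\epsilon}\preceq\mathbb I\otimes\Sigma .
$$
Let $\mathbb G$ be the possibly degenerate normal distribution with mean $\mathbf 1\otimes m-\epsilon'\theta d/(1-\epsilon')$ and covariance matrix $(\mathbb I\otimes\Sigma-M)/(1-\epsilon')$. The mixture $\mathbb P=\epsilon'\mathbb Q_\theta+(1-\epsilon')\mathbb G$ has mean $\mathbf 1\otimes m$ and covariance matrix $\mathbb I\otimes\Sigma$. ∎

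*Proof of Proposition 1.* Let $\mathbb Q$ be the law of the path obtained by permuting $x_1,\dots,x_T$ uniformly at random. Then $d=\mathbf 1\otimes(\bar x-m)$. The matrix $C$ has diagonal blocks $S$ and off-diagonal blocks $-S/(T-1)$. Since $(\bar x-m)(\bar x-m)^\top\preceq a^2\Sigma$ and $S\preceq b^2\Sigma$,
$$
\frac{dd^\top}{1-\epsilon}\preceq\frac{Ta^2}{1-\epsilon}\,J\otimes\Sigma,\qquad
C=\frac T{T-1}(\mathbb I-J)\otimes S\preceq\frac{Tb^2}{T-1}(\mathbb I-J)\otimes\Sigma. \tag{8}
$$
The two upper bounds sum to $\frac1\epsilon\mathbb I\otimes\Sigma$, so $\mathbb Q\in\mathcal Q$.

Under $\mathbb Q_\theta$, every strategy almost surely satisfies
$$
L_\pi\ge\lambda_\theta:=\frac1T\sum_t\psi\big(m+\theta(x_t-m)\big).
$$
By Lemma 1(ii), some $\mathbb P\in\mathcal P$ has $\mathbb P(L_\pi\ge\lambda_\theta)>\epsilon$. Hence $\Lambda(\pi)\ge\lambda_\theta$. The claim follows by letting $\theta\uparrow1$. ∎

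## Appendix B: Proof of Proposition 2

Define
$$
c=\frac\ell\alpha,\qquad g=m+\frac{a\Sigma w^*}\sigma,\qquad f=\frac{\alpha g+b^2\Sigma w^*}\ell,\qquad h=m-\frac{m^\top w^*}{\sigma^2}\Sigma w^* .
$$
Direct substitution gives
$$
h^\top w^*=0,\qquad h^\top\Sigma^{-1}h=\frac D{\sigma^2},\qquad g=h+\frac{\alpha\Sigma w^*}{\sigma^2},\qquad f=\frac hc+\frac{\Sigma w^*}{\sigma^2},\qquad\frac{\alpha^2}\ell=1-\frac KT. \tag{9}
$$
The gradient of $\ell(\cdot)$ at $w^*$ is $2\ell f$. The optimality of $w^*$ therefore implies
$$
w^\top f\ge(w^*)^\top f=1\qquad\forall w\in\mathcal W. \tag{10}
$$

*Proof of (i).* We first choose real numbers $y_1,\dots,y_T$ with $y_1=\dots=y_k=0$ and
$$
\sum_ty_t=T\alpha,\qquad\sum_ty_t^2=T\ell. \tag{11}
$$
This is possible for the following reason. As $K<T-1$, there are $T-k\ge2$ free coordinates. Subject to the first equation, their sum of squares takes every value from $T^2\alpha^2/(T-k)$ upward. By (9), this minimum is at most $T^2\alpha^2/(T-K)=T\ell$.

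By (9), the equations (11) can be written as
$$
\sum_t\frac{y_t}c=\sum_t\Big(\frac{y_t}c\Big)^2=T-K. \tag{12}
$$

Now define the path
$$
x_t=\frac Kk\,h\quad(t\le k),\qquad x_t=y_tf\quad(t>k).
$$
For $t\le k$ we have $\psi(x_t)\ge0=y_t^2$. For $t>k$, (10) gives $\psi(x_t)\ge y_t^2$. Hence $\frac1T\sum_t\psi(x_t)\ge\ell$.

It remains to compute $\bar x$ and $S$. By (9),
$$
x_t=g+(y_t-\alpha)\frac{\Sigma w^*}{\sigma^2}+\zeta_th,\qquad
\zeta_t=\begin{cases}K/k-1,&t\le k,\\ y_t/c-1,&t>k.\end{cases}
$$
Moreover, $\frac1T\sum_t(y_t-\alpha)^2=\ell-\alpha^2=b^2\sigma^2$.

If $k=0$, then (4) forces $D=0$ and thus $h=0$. In this case $\bar x=g$ and $S=b^2\Sigma w^*(w^*)^\top\Sigma/\sigma^2\preceq b^2\Sigma$.

If $k\ge1$, then (12) yields
$$
\sum_t\zeta_t=(K-k)+(T-K)-(T-k)=0,\qquad \sum_t\zeta_ty_t=c\,(T-K)-c\,(T-K)=0,
$$
$$
\sum_t\zeta_t^2=\frac{(K-k)^2}k+(K-k)=\frac{K(K-k)}k .
$$
Consequently $\bar x=g$ and
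$$
\Sigma^{-1/2}S\,\Sigma^{-1/2}=\frac{b^2}{\sigma^2}(\Sigma^{1/2}w^*)(\Sigma^{1/2}w^*)^\top+\frac{K(K-k)}{kT}(\Sigma^{-1/2}h)(\Sigma^{-1/2}h)^\top .
$$
The vectors $\Sigma^{1/2}w^*$ and $\Sigma^{-1/2}h$ are orthogonal by (9). The only eigenvalues of this matrix that can be nonzero are therefore $b^2$ and
$$
\frac{K(K-k)}{kT}\cdot\frac D{\sigma^2}=b^2\,\frac{(K-k)D}{k\ell}.
$$
The second is at most $b^2$ by (4). Thus $S\preceq b^2\Sigma$. ∎

*Proof of (ii).* Using the hypothesis and $m^\top w^*\le\sigma H$, we find
$$
K\ell=Tb^2\sigma^2\ge\sigma^2(H+a)^2+b^2\sigma^2\ge\sigma^2H^2+2a\sigma\,m^\top w^*+(a^2+b^2)\sigma^2=D+\ell .
$$
Hence $k>K-1\ge D/\ell$, and so $(K-k)D\le D\le k\ell$. ∎

## Appendix C: Proof of Theorem 3

We keep the notation of Appendices A and B, except that $y_t=(w^*)^\top x_t$ is now a function of the path. Write $L_0=\frac1T\sum_ty_t^2$ for the loss of $w^*$. Call $\mathbb Q\in\mathcal Q$ *extremal* if $L_0\ge\ell$ holds $\mathbb Q$-almost surely. Fix an orthonormal basis $o_1,\dots,o_T$ of $\mathbb R^T$ with $o_1=\mathbf 1/\sqrt T$.

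**Lemma 2.** *Every $\mathbb Q\in\mathcal Q$ satisfies $\mathbb E_{\mathbb Q}L_0\le\ell$. If $\mathbb Q$ is extremal, then (11) holds almost surely, and $\mathbb E_{\mathbb Q}\tilde x_t=g$ for all $t$.*

*Proof.* Put $z_i=o_i\otimes w^*$, $Y_i=z_i^\top\tilde x$ and $d_i=z_i^\top d$, so that $TL_0=\sum_iY_i^2$. By (7),
$$
0\le\operatorname{Var}Y_i\le\frac{\sigma^2}\epsilon-\frac{d_i^2}{1-\epsilon}.
$$
For $i\ge2$ we have $\mathbb EY_i=d_i$, and thus $\mathbb EY_i^2\le\sigma^2/\epsilon$. For $i=1$ we have $|d_1|\le\sqrt Ta\sigma$ and
$$
\mathbb EY_1^2\le\frac{\sigma^2}\epsilon-\frac{d_1^2}{1-\epsilon}+\big(\sqrt T\,m^\top w^*+d_1\big)^2 .
$$
The right-hand side has derivative $2\big(\sqrt T\,m^\top w^*-\epsilon d_1/(1-\epsilon)\big)$ in $d_1$. By (A2), this is positive for $d_1\le\sqrt Ta\sigma$. Hence $\mathbb EY_1^2\le T\alpha^2$, with equality only if $d_1=\sqrt Ta\sigma$. Summing over $i$ gives $\mathbb EL_0\le\ell$.

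If $\mathbb Q$ is extremal, then $L_0=\ell$ almost surely and $d_1=\sqrt Ta\sigma$. This forces $\operatorname{Var}Y_1=0$, so that $Y_1=\sqrt T\alpha$ almost surely. Thus (11) holds. Furthermore, $z_1^\top Cz_1=z_1^\top Rz_1=0$. As both matrices are positive semidefinite, $Cz_1=Rz_1=0$. By (7),
$$
\frac{d_1}{1-\epsilon}\,d=\frac1\epsilon\,o_1\otimes\Sigma w^*,
$$
which means that $d=\mathbf 1\otimes(a\Sigma w^*/\sigma)$. ∎

The next lemma shows that it suffices to test a perturbation of $w^*$ to first order against the extremal distributions.

**Lemma 3.** *Let $u_1,\dots,u_T:\mathbb R^{nT}\to\mathbb R^n$ be continuous with $w^*+u_t(x)\in\mathcal W$ for all $t$ and $x$. Put $G(x)=\sum_ty_t\,u_t(x)^\top x_t$. If $\mathbb E_{\mathbb Q}G<0$ for every extremal $\mathbb Q$, then the strategy $\pi_\tau=(w^*+\tau u_t)_{t=1}^T$ satisfies $\Lambda(\pi_\tau)<\ell$ for all sufficiently small $\tau>0$.*

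*Proof.* Suppose instead that $\Lambda(\pi_{\tau_j})\ge\ell$ along a sequence $\tau_j\downarrow0$. Then some $\mathbb P_j\in\mathcal P$ gives probability greater than $\epsilon$ to the event $\{L_{\pi_{\tau_j}}>\ell-\tau_j^2\}$. Let $\mathbb Q_j$ be the law of $\tilde x$ under $\mathbb P_j$ conditional on this event. It lies in $\mathcal Q$ by Lemma 1(i).

The maps $u_t$ are bounded. Expanding the squares therefore shows that, for some constant $B$,
$$
\ell-L_0\le\frac{2\tau_j}TG+B\tau_j^2\big(1+\|\tilde x\|^2\big)\quad\mathbb Q_j\text{-almost surely},\qquad |G|\le B\sqrt{L_0}\,\|\tilde x\|. \tag{13}
$$

Second moments are uniformly bounded on $\mathcal Q$. After passing to a subsequence, $\mathbb Q_j$ converges weakly to some $\mathbb Q$, and the means converge as well. The variance of each linear functional is lower semicontinuous along this sequence, so $\mathbb Q\in\mathcal Q$.

For every $\eta>0$, (13) shows that the closed set $\{x:\ell-L_0\le\eta(1+\|x\|^2)\}$ has $\mathbb Q_j$-probability one for large $j$. It thus has $\mathbb Q$-probability one. Hence $\mathbb Q$ is extremal.

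By weak convergence and Lemma 2,
$$
\ell=\mathbb E_{\mathbb Q}L_0\le\liminf_j\mathbb E_{\mathbb Q_j}L_0\le\limsup_j\mathbb E_{\mathbb Q_j}L_0\le\ell .
$$
Since $L_0$ is nonnegative and continuous, it is uniformly integrable along $(\mathbb Q_j)$. So is $G$, by the second bound in (13), the Cauchy–Schwarz inequality and the bounded second moments. Therefore $\mathbb E_{\mathbb Q_j}G\to\mathbb E_{\mathbb Q}G<0$.

On the other hand, taking expectations in the first bound in (13) and using Lemma 2 gives $\mathbb E_{\mathbb Q_j}G\ge-O(\tau_j)$. This is a contradiction. ∎

*Proof of Theorem 3(i).* Let $e$ be as in the definition of nondegeneracy. Then $e^\top\mathbf 1=0$, and (10) gives $e^\top f=0$. If $e^\top g$ vanished, the definition of $f$ would give $e^\top\Sigma w^*=0$. The definition of $g$ would then give $e^\top m=0$, contradicting $e^\top\mu\ne0$. Replacing $e$ by $-e$ if necessary, we may assume $e^\top g<0$.

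The hypothesis $K<1$ is equivalent to
$$
y_{\min}:=\alpha-\sqrt{T-1}\,b\sigma>0 .
$$
Set $u_t=0$ for $t<T$, and
$$
u_T=\frac{y_{\min}}{\max\{\hat y,\,y_{\min}\}}\,e,\qquad\hat y=T\alpha-\sum_{t<T}y_t .
$$
These maps are continuous and causal, and $w^*+u_t\in\mathcal W$.

Let $\mathbb Q$ be extremal. By (11), $\hat y=y_T$ almost surely. The Cauchy–Schwarz inequality gives
$$
(y_T-\alpha)^2=\Big(\sum_{t<T}(y_t-\alpha)\Big)^2\le(T-1)\big(Tb^2\sigma^2-(y_T-\alpha)^2\big),
$$
so that $y_T\ge y_{\min}$. This is the inequality of Samuelson (1968). Hence $G=y_{\min}\,e^\top\tilde x_T$ almost surely, and Lemma 2 yields $\mathbb E_{\mathbb Q}G=y_{\min}\,e^\top g<0$. The claim follows from Lemma 3. ∎

*Proof of Theorem 3(ii).* Sufficiency is Theorem 2. For necessity, assume that $V^{\rm all}=V^{\rm fix}$. We may assume $D>0$, as (4) is trivial otherwise.

Since $w^*$ is interior, (10) forces $f=\mathbf 1$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\mathbf 1^\perp$. For small $\delta>0$, the maps
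$$
u_t(x)=-\delta\,\frac{y_t\Pi x_t}{1+\|y_t\Pi x_t\|}
$$
are admissible in Lemma 3, and
$$
G=-\delta\sum_t\frac{\|y_t\Pi x_t\|^2}{1+\|y_t\Pi x_t\|}\le0 .
$$
No strategy improves on $w^*$, so Lemma 3 provides an extremal $\mathbb Q$ with $G=0$ almost surely. Under $\mathbb Q$ we thus have $\tilde x_t=y_t\mathbf 1=y_tf$ whenever $y_t\ne0$.

Put $v=\sigma^2\Sigma^{-1}h/D$. By (9), $v^\top g=1$, $v^\top f=1/c$ and $v^\top\Sigma v=\sigma^2/D$. The variables $\zeta_t=v^\top\tilde x_t-1$ have mean zero by Lemma 2, and $\zeta_t=y_t/c-1$ whenever $y_t\ne0$. Define
$$
Z=\sum_t\zeta_t,\qquad U=\sum_t\zeta_t^2-\frac{Z^2}T=\sum_{i\ge2}(o_i^\top\zeta)^2 .
$$
Applying (7) to the vectors $o_i\otimes v$ gives
$$
\mathbb E_{\mathbb Q}U\le\frac{(T-1)\sigma^2}{\epsilon D}=\frac{K\ell}D. \tag{14}
$$

Let $N$ be the number of periods with $y_t=0$. By (12) and the Cauchy–Schwarz inequality, $(T-K)^2\le(T-N)(T-K)$. Hence $N\le k$. Again by (12), the $\zeta_t$ of the other $T-N$ periods have sum $N-K$ and sum of squares $K-N$. In particular, $N=0$ implies $Z=-K$. As $\mathbb E_{\mathbb Q}Z=0$, it follows that $k\ge1$.

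Put $\nu=K/k-1\ge0$. We claim that, almost surely,
$$
U\ge K\nu+2\nu Z. \tag{15}
$$
If $N=0$, the right-hand side equals $-K\nu\le0$, and (15) holds. If $N\ge1$, the $\zeta_t$ of the $N$ periods with $y_t=0$ sum to $Z+K-N$. Therefore
$$
U\ge K-N+\frac{(Z+K-N)^2}N-\frac{Z^2}T .
$$
Set $\Delta=K/N-K/k\ge0$, and note that $1/N-1/T\ge\Delta/K$. Then
$$
U-K\nu-2\nu Z\ge K\Delta+2\Delta Z+\Big(\frac1N-\frac1T\Big)Z^2\ge\frac\Delta K(K+Z)^2\ge0 .
$$
This proves (15). Taking expectations and using (14), we obtain $K\nu\le K\ell/D$, which is (4). ∎
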